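# FrogFreeze! – Sparse Reweighted Subgraphs that Preserve Random Walks and PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a long random walk on any weighted directed graph can be reproduced on nearly linearly many of its edges. Given $n$ vertices, a starting distribution and a horizon $H$, we construct a reweighted subgraph with $O(n\epsilon^{-2}\log^8(nH/\epsilon))$ edges. On this subgraph, the distribution of the walk is within $\epsilon$ of the original in $l_1$ at every step $t\le H$. No reversibility, connectivity, mixing or warm start is assumed. One subgraph therefore preserves all power iterates up to the horizon, PageRank for every teleportation probability of at least $\ln(1/\epsilon)/H$, and the mass captured by all their top-$k$ lists. The guarantees of known directed sparsifiers yield such a statement only with a loss polynomial in $n$ or $H$.

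For unweighted Eulerian graphs we remove the horizon. A second construction preserves the PageRank of every vertex to relative error $\epsilon$, for all teleportation probabilities of at least $p_0$, with $O(n\log(1/p_0)\log(n/(\epsilon p_0)))$ edges.

## 1. Introduction

Many graph rankings are computed by running a random walk and recording where it stops. PageRank [14] stops the walk at a geometric time, heat kernel PageRank [8] at a Poisson time, and power iteration at a fixed time. On a graph engine, the cost of these computations is driven by the edges along which messages travel. It is natural to ask how many edges are needed.

The FrogWild algorithm of Mitliagkas, Borokhovich, Dimakis and Caramanis [13] saves network traffic by erasing edges at random while its walkers (*frogs*) move. The erasures are redrawn at every step. This keeps the law of each frog correct, but the whole graph must stay available. The same authors experiment with deleting edges permanently, and remark that they know of no sparsification technique that preserves PageRank.

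Permanent erasures are harder to analyze. A walker that returns to a vertex meets the same error again, and a frozen random environment can change the long-run behavior of a walk completely [17]. Spectral sparsifiers for directed graphs [9, 2] control this effect in an $l_2$ norm weighted by the stationary distribution. That norm is informative when the walk starts close to stationarity. It can say very little about a walk started from a single vertex, or about a uniform start on a graph whose stationary distribution is very uneven.

**Contributions:** We prove that, for any given start, a single erasure pattern with reweighting works for all steps up to a horizon $H$. The error is measured in $l_1$, and the number of edges depends on $H$ only polylogarithmically. The same random subgraph also preserves, with high probability, any one statistic of the walk's position from any other start. For this second guarantee its size is optimal up to logarithms.

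The algorithm uses a known step [7, 10]: it shifts flow around a short alternating cycle until an edge vanishes. Our contribution is the rule for choosing cycles and the analysis, which has two parts.

First, over its entire history a walk dissipates only a logarithmic amount of relative entropy. We charge this dissipation to edges and choose cycles with a small charge. When $m$ edges remain, the accumulated random error is then comparable, up to logarithms, to the sampling error of $m$ independent frogs.

Second, each shift creates a bias, because the disturbed walk may return to the cycle many times. The natural estimate of this *feedback* involves weights that change at every step and may be very uneven. We apply the estimate to the density of the walk plus a constant, for two different constants, and subtract. This bounds the feedback by effective resistances in one fixed network.

### 1.1 Notation

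Distributions on $[n]=\{1,\dots,n\}$ are row vectors, $u$ is the uniform distribution, and $n\ge2$. The rows of a transition matrix sum to $1$. We write $x^\top My=\sum_{i,j}x(i)M(i,j)y(j)$. Ratios and square roots of vectors are taken entrywise. All constants in $O(\cdot)$ are absolute.

## 2. Problem and Main Results

We define the objects to be preserved, describe the algorithm, and then state the guarantees.

### 2.1 Problem Formulation

Let $P$ be the transition matrix of a weighted directed graph in which every vertex has a successor. Its edges are the pairs $(i,j)$ with $P(i,j)>0$.

**Definition 1 (Subchain).** A *subchain* of $P$ is a transition matrix $\tilde P$ on the same vertices, all of whose edges are edges of $P$.

**Definition 2 (Walk Ranking, cf. [4]).** For a start $\sigma$ and a distribution $\gamma$ on walk lengths, let
$$r_\gamma=\sum_{t\ge0}\gamma_t\,\sigma P^t .$$
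The same vector for a subchain is denoted by $\tilde r_\gamma$.

Taking $\sigma=u$ and $\gamma_t=p(1-p)^t$ gives the PageRank vector with teleportation probability $p$,
$$\pi_p=p\,u\,(I-(1-p)P)^{-1}.$$
Capping the geometric length at $t$ gives the $t$-th PageRank iterate, which is the distribution sampled in [13].

#### 2.1.1 Top PageRank Elements

**Definition 3 (Mass Captured [13]).** Given a true ranking $r$ and an estimate $v$, let $\mu_k(v)=r(U)$, where $U$ indexes the $k$ largest entries of $v$.

This metric is controlled by the $l_1$ error:
$$\mu_k(v)\ge\mu_k(r)-\|v-r\|_1. \tag{1}$$
Indeed, if $U^*$ is a top-$k$ set of $r$, then $v(U^*\setminus U)\le v(U\setminus U^*)$. Replacing $v$ by $r$ on these two disjoint sets costs at most $\|v-r\|_1$.

There is a simple baseline. The conditions $(\sigma P^s)\tilde P=\sigma P^{s+1}$ for $s<H$, together with the row sums, form $n(H+1)$ linear equations in $\tilde P$. A basic feasible solution reproduces $H$ steps exactly with at most $n(H+1)$ edges. This saves nothing once $H\ge n$.

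### 2.2 Algorithm

The algorithm works on the *lift* of the graph. This is the bipartite graph with a tail copy and a head copy of each vertex, in which the edge $(i,j)$ joins tail $i$ to head $j$. Adding and subtracting the same amount alternately around a cycle of the lift preserves all row and column sums.

We apply this operation to the flow of a PageRank walk that almost never teleports. For a sufficiently large absolute constant $C$, set
$$\alpha=\frac{\epsilon}{20H},\qquad R=\frac n\alpha,\qquad L=\ln\frac{RH}{\delta},\qquad \ell=\lceil\log_2 2n\rceil,\qquad m_0=\Big\lceil \frac{CnL^8}{\epsilon^2}\Big\rceil .$$
Let $\pi=\pi_\alpha$. For a distribution $\nu$, write $\nu^\circ=(1-\alpha)\nu+\alpha u$.

---

**FrogFreeze**

**Input parameters:** $P,\sigma,H,\epsilon,\delta$.

**Setup.** Let $w(i,j)=(1-\alpha)\pi(i)P(i,j)$. An edge is *live* if $w(i,j)\ge 1/(2R^2)$.

**Loop.** While the number $m$ of live edges exceeds $m_0$:

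1. Let $W(i,j)=w(i,j)+\alpha\pi(i)/n$ and $Q(i,j)=W(i,j)/\pi(i)$. With $f_s=\sigma^\circ Q^s/\pi$, give each edge the charge
$$d(i,j)=W(i,j)\sum_{s<H}\Big(\sqrt{f_s(i)}-\sqrt{f_{s+1}(j)}\Big)^2 .$$
2. Compute the effective resistances $\operatorname{res}(i,j)$ in the lift with conductances $W$. The *candidates* are the live edges with $w(i,j)\operatorname{res}(i,j)\le4n/m$.
3. Group the candidates by $\lfloor\log_2w\rfloor$. In each group take a maximal family of edge-disjoint cycles of length at most $2\ell$.
4. Of all these cycles, keep the half (rounded up) with the smallest total charge. Choose a kept cycle $c$ uniformly at random.
5. Let $S_c$ equal $+1$ and $-1$ on alternate edges of $c$, and $0$ elsewhere. Let $a$ and $b$ be the smallest values of $w$ on its $-1$ edges and its $+1$ edges, respectively. Draw $\xi=a$ with probability $b/(a+b)$, and $\xi=-b$ otherwise. Set $w\leftarrow w+\xi S_c$.

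**Output.** Restrict $w$ to the live edges and normalize each row to obtain $\tilde P$.

---

Each iteration has $\mathbb E\xi=0$, keeps $w$ nonnegative, and erases at least one live edge. Edges that are not live are never changed.

### 2.3 Main Result

**Theorem 1 (Main Theorem).** *Let $P$ be any transition matrix on $n$ vertices, $\sigma$ any distribution, $H\ge1$ an integer, and $\epsilon,\delta\in(0,1/2]$. Using $H\cdot\mathrm{poly}(n)$ operations on real numbers, FrogFreeze outputs a subchain $\tilde P$ with*
$$O\Big(\frac n{\epsilon^2}\log^8\frac{nH}{\epsilon\delta}\Big)$$
*edges and the following properties.*

*(a) With probability at least $1-\delta$,*
$$\|\sigma\tilde P^t-\sigma P^t\|_1\le\epsilon\qquad\text{for all }t\le H .$$

*(b) Fix any distribution $\nu$, function $\varphi:[n]\to[-1,1]$ and time $t\le H$. These need not be known to the algorithm. With probability at least $1-\delta$,*
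$$|\nu\tilde P^t\varphi-\nu P^t\varphi|\le\epsilon .$$

The proof is in Appendix B.1. Averaging (a) over $t$ and applying (1) gives the following.

**Corollary 4 (All Rankings).** *On the event in (a), simultaneously for every length distribution $\gamma$ and every $k$,*
$$\mu_k(r_\gamma)-\mu_k(\tilde r_\gamma)\;\le\;\|\tilde r_\gamma-r_\gamma\|_1\;\le\;\epsilon+2\sum_{t>H}\gamma_t .$$
*For $\sigma=u$, the bound is $\epsilon$ for the first $H$ PageRank iterates with any teleportation probability. It is at most $3\epsilon$ for every $\pi_p$ with $p\ge\ln(1/\epsilon)/H$.*

**Remark 5 (Scaling).** For constant $\epsilon$, the size is $n\,\mathrm{polylog}(n)$ for walks of any quasi-polynomial length. Section 3 shows that (b) requires $\Omega(n/\epsilon^2)$ edges and that (a) alone requires $\Omega(n/\epsilon)$, until these quantities reach order $n^2$.

When in-degrees equal out-degrees, no horizon is needed.

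**Theorem 2 (Eulerian Graphs).** *Let $P$ be the simple random walk on an unweighted directed graph without parallel edges, in which each vertex has equal, positive in-degree and out-degree. For every start $\sigma$ and every $\epsilon\in(0,1/2]$, there is a subchain with $O(n\epsilon^{-2}\log^8(n/\epsilon))$ edges such that*
$$\|\sigma\tilde P^t-\sigma P^t\|_1\le\epsilon\qquad\text{for all }t\ge0 .$$

If only PageRank is to be preserved, a different and simpler construction gives much higher precision.

**Theorem 3 (Relative Error).** *For every transition matrix $P$ and all $p_0,\epsilon\in(0,1/2]$, there is a subchain with $O\big(n\log\frac1{p_0}\log\frac n{\epsilon p_0}\big)$ edges such that*
$$|\tilde\pi_p(i)-\pi_p(i)|\le\epsilon\,\pi_p(i)\qquad\text{for all }i\in[n]\text{ and all }p\in[p_0,1].$$

These theorems are proved in Appendices B.2 and B.3.

The results concern how many edges suffice. Our constructions cost more than computing one PageRank vector. We do not know whether general graphs need the dependence on $H$ in Theorem 1, or whether (a) alone is possible with $n/\epsilon$ edges up to logarithms.

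### 2.4 Prior Work

Cut and spectral sparsifiers of undirected graphs are well understood [6, 18, 5]. Cohen et al. [9] extended spectral sparsification to directed graphs by rescaling with the stationary distribution. See [11, 15] for later work on Eulerian sparsification, and [19] for experiments on the PageRank of sparsified directed graphs.

The closest results are unit-circle approximation [1] and singular value approximation [2], both of which are preserved under taking powers. The sparsifiers of [2] have $n\,\mathrm{polylog}/\epsilon^2$ edges and approximate every $P^t$ as an operator on $l_2(\pi)$, where $\pi$ is stationary. The resulting $l_1$ bound for a start $\sigma$ is
$$O(\epsilon)\Big(\sum_i\sigma(i)^2/\pi(i)\Big)^{1/2}.$$
The second factor is $\sqrt n$ for a single starting vertex of a regular graph, and it is unbounded in general. Adding rare teleportation to $\sigma$ bounds it only by $O(\sqrt{H/\epsilon})$. Theorem 1 replaces this factor by a polylogarithm. To our knowledge, it is the first $l_1$ guarantee of this kind for arbitrary chains and starts.

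Several ingredients come from earlier work. Toggling short cycles of low resistance is due to Chu et al. [7], and [2] uses cycles in the bipartite lift. Step 5 is the dependent rounding step of Gandhi et al. [10]. The entropy charge and the feedback estimate of Lemma 10 are what we add. Theorem 3 combines two standard tools, resolvent expansion and Carathéodory's theorem. Sparsifiers defined by exact linear constraints are also studied in [3].

## 3. Hard Instances

Two examples show the limits of any sparsifier of this kind.

**Proposition 6 (Lower Bounds).**

*(i) Let $1/n\le\epsilon\le1/6$ and $H\ge1/\epsilon$. For some $P$ and $\sigma$, every subchain satisfying the inequalities in Theorem 1(a) has at least $n/(48\epsilon)$ edges.*

*(ii) Let $n$ be even and $\delta<1/24$. For some $P$, any random subchain with at most $m$ edges that satisfies Theorem 1(b) must have $m\ge\frac n{16}\min(n,\epsilon^{-2})$.*

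*Proof.* (i) Let $h=\lfloor1/(6\epsilon)\rfloor$. Take a path $a_1,\dots,a_h$ leading to an absorbing sink, and let $B$ consist of the remaining vertices, so $|B|\ge n/2$. From $a_t$ the walk jumps to a uniform vertex of $B$ with probability $1/h$, and otherwise continues along the path. Every vertex of $B$ leads to the sink. Start at $a_1$.

At time $t\in[h]$, mass at least $1/(eh)$ is spread uniformly on $B$. In a subchain, only successors of $a_t$ can hold mass in $B$ at that time. If $a_t$ keeps fewer than half of its edges into $B$, the error exceeds $1/(2eh)>\epsilon$. Hence at least $hn/4\ge n/(48\epsilon)$ edges are kept.

(ii) Let each of $n/2$ sources lead uniformly to $n/2$ absorbing vertices. Suppose that $m$ is below the stated bound, and put $\Delta=4m/n\le n/4$. At least half of the sources keep at most $\Delta$ edges. For each of them, the squared $l_2$ distance between its rows in $\tilde P$ and $P$ is at least $1/\Delta-2/n\ge1/(2\Delta)$.

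Take $t=1$, start at a uniformly chosen source, and let $\varphi$ have independent random signs. By the Paley–Zygmund inequality, the error is at least $1/(2\sqrt\Delta)>\epsilon$ with probability at least $\frac12\cdot\frac1{12}$. Some fixed source and $\varphi$ therefore violate (b). ∎

The first example shows that the logarithmic dependence on $1/\epsilon$ in Theorem 3 is impossible for individual steps. In the second, an $l_1$ error below $1$ from all starts at once requires $\Omega(n^2)$ edges. This is why Theorem 1(a) fixes the start.

# Appendix

## A. Flow Model

Let $\pi$ be a positive distribution. A *flow* is a nonnegative matrix $W$ whose row sums and column sums both equal $\pi$. It defines a transition matrix $Q$, a backward average $A$ and an energy $\mathcal E$:
$$Q(i,j)=\frac{W(i,j)}{\pi(i)},\qquad (Ax)(j)=\sum_i\frac{W(i,j)}{\pi(j)}x(i),\qquad \mathcal E(x,y)=\sum_{i,j}W(i,j)\big(x(i)-y(j)\big)^2 .$$
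For a start $\nu$, the densities $f_s=\nu Q^s/\pi$ satisfy $f_{s+1}=Af_s$. Also, $A$ fixes constants. We call $\nu$ *regular* if $1/R\le f_s\le R$ for all $s\ge0$.

In the algorithm, $W$ is initially a flow because $\pi=\pi_\alpha$, and it remains one. Every $\nu^\circ$ is regular throughout, since all entries of $\pi$ and of $\nu^\circ Q^s$ lie in $[\alpha/n,1]$.

We use three standard facts. For the first two, see [12, Chapters 2 and 4].

**(F1)** Effective resistance is a metric on each component of the lift. If $x$ assigns potentials to tails and $y$ to heads, the squared potential difference between two nodes of a component is at most their resistance times $\mathcal E(x,y)$.

**(F2)** The quantity $W(i,j)\operatorname{res}(i,j)$ is the probability that the edge belongs to a weighted random spanning tree of its component. These quantities sum to at most $2n$ in total, and to at least $1$ across any cut of a component.

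**(F3)** [16, Theorem 3.4] Suppose martingale differences in a Euclidean space have norm at most $b$, and their conditional second moments sum to at most $V$ almost surely. Then their sum has norm at least $z$ with probability at most $2\exp(-z^2/(2V+2bz/3))$.

For a regular start $\nu$, let $d_\nu(i,j)$ be the charge of step 1, computed with the densities of $\nu$. For $t\le H$ and a function $\varphi$, put $\varphi_s=Q^{t-s}\varphi$ and
$$q_\varphi(i,j)=W(i,j)\sum_{s<t}f_s(i)\big(\varphi_{s+1}(j)-\varphi_s(i)\big)^2 .$$
We write $d_\nu(c)$ and $q_\varphi(c)$ for the sums over the edges of a cycle $c$.

**Lemma 7 (Budgets).** *We have*
$$\sum_{i,j}d_\nu(i,j)\le\ln R,\qquad \sum_{i,j}q_\varphi(i,j)\le\sum_j(\nu Q^t)(j)\,\varphi(j)^2 .$$

*Proof.* The relative entropy $\sum_i\pi(i)f_s(i)\ln f_s(i)$ lies in $[0,\ln R]$. Its decrease from time $s$ to time $s+1$ equals
$$\sum_{i,j}W(i,j)\Big[f_s(i)\ln\frac{f_s(i)}{f_{s+1}(j)}-f_s(i)+f_{s+1}(j)\Big].$$
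The first claim follows by telescoping, since $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

For the second claim, let $X_s$ be the walk started from $\nu$. Then $\varphi_s(X_s)$ is a martingale, and $\sum q_\varphi$ is the expected sum of its squared increments. This is at most $\mathbb E\varphi(X_t)^2$. ∎

## B. Theorem Proofs

### B.1 Proof of Theorem 1

We first analyze one iteration, then the whole loop, and finally the setup and output. Fix a time $t\le H$ and a failure probability $\delta'\le1/2$. Lemmas 8–12 use only the following conditions:

- $W$ is a flow, and $W-w$ is a fixed nonnegative matrix.
- The starts under consideration are regular throughout.
- $R\ge n$, $L\ge\ln(R/\delta')$ and $m_0=\lceil CnL^8/\epsilon^2\rceil$.

In particular, $\ell$ and $\ln R$ are $O(L)$. The lemmas also hold with $H=\infty$ in the definition of the charge.

Consider an iteration with $m>m_0$ live edges, and put $\rho=8\ell n/m$. Let $w_c$ be the smallest value of $w$ on a cycle $c$. All weights on $c$ lie in $[w_c,2w_c]$, so $|\xi|\le2w_c$.

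**Lemma 8 (Cycles).** *Step 4 keeps $M\ge m/(16\ell)$ edge-disjoint cycles. Each has $d_{\sigma^\circ}(c)\le16\ell\ln R/m$. For any two tails $i,i'$ of a kept cycle, and any $x,y$,*
$$w_c\big(x(i)-x(i')\big)^2\le\rho\,\mathcal E(x,y). \tag{2}$$

*Proof.* By (F2), at least $m/2$ live edges are candidates. They form $O(L)$ groups.

A graph with $2n$ nodes and more than $4n$ edges has a subgraph of minimum degree at least $3$. Breadth-first search in that subgraph finds a cycle of length at most $2\ell$, since $3\cdot2^{\ell-1}>2n$. So each group leaves at most $4n$ edges uncovered. For large $C$, the cycles cover at least $m/4$ edges, and there are at least $m/(8\ell)$ of them.

Their charges sum to at most $\ln R$ by Lemma 7. Each kept cycle has at most twice the average charge.

Finally, each edge of $c$ has resistance at most $4n/(mw_c)$. Summing over at most $2\ell$ edges and applying (F1) gives (2). ∎

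Fix a kept cycle $c$ and a regular start $\nu$, with densities $f_s$. Label the tails $i_1,\dots,i_r$ and the heads $j_1,\dots,j_r$, where $2\le r\le\ell$ and indices are cyclic, so that
$$x^\top S_cy=\sum_{a=1}^r x(i_a)\big(y(j_a)-y(j_{a-1})\big).$$
Define the seminorms
$$N_s(x)=\sqrt{w_c}\;\max_{a,b}\frac{|x(i_a)-x(i_b)|}{\sqrt{f_s(i_a)+f_s(i_b)}},$$
and let $D_c=\sum_{s<t}N_s(f_s)^2$.

**Lemma 9 (Local Estimates).** *For all vectors $x,y,z$,*
$$|\xi\,x^\top S_cy|\le4\sqrt\ell\;N_s(x)\Big(\sum_{(i,j)\in c}W(i,j)f_s(i)\big(y(j)-z(i)\big)^2\Big)^{1/2}. \tag{3}$$
*Moreover,*
$$D_c\le\min\{\,4\ell\,d_\nu(c),\ 2\rho\ln R\,\}. \tag{4}$$

*Proof.* Subtracting a constant from $x$ does not change $x^\top S_cy$. Subtract its value at the tail of $c$ where $f_s$ is smallest. Then $|x(i_a)|\le N_s(x)\sqrt{2f_s(i_a)/w_c}$ for every $a$. Also,
$$|y(j_a)-y(j_{a-1})|\le|y(j_a)-z(i_a)|+|y(j_{a-1})-z(i_a)| .$$
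Cauchy–Schwarz over the at most $2\ell$ edges gives (3), using $|\xi|\le2w_c$ and $w_c\le W(i,j)$.

For (4), note that
$$N_s(f_s)^2\le2w_c\max_{a,b}\Big(\sqrt{f_s(i_a)}-\sqrt{f_s(i_b)}\Big)^2 .$$
Place $\sqrt{f_s}$ on the tails and $\sqrt{f_{s+1}}$ on the heads. Summing differences along $c$ and applying Cauchy–Schwarz gives the first bound. Applying (2) and then Lemma 7 gives the second. ∎

Let $Q'$ and $f'_s$ be the chain and densities after step 5, for either value of $\xi$. Let $e_s=f'_s-f_s$. The objects $W$, $A$, $\mathcal E$ and $N_s$ continue to refer to the chain before the step. The next lemma is the central estimate. It shows that little of the disturbance returns to the cycle.

**Lemma 10 (Feedback).** *There is a number $\eta=O(\sqrt{L^3n/m})$, at most $1/2$, such that*
$$\sum_{s<t}N_s(f'_s)^2\le4D_c,\qquad\sum_{s<t}N_s(e_s)^2\le4\eta^2D_c .$$

*Proof.* Put $B=\sum_{s<t}N_s(f'_s)^2$. We have $e_0=0$ and $e_{s+1}=Ae_s+g_s$. Here $g_s$ vanishes outside the heads of $c$, and
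$$g_s(j_a)=\frac{\xi\,\big(f'_s(i_a)-f'_s(i_{a+1})\big)}{\pi(j_a)} .$$

*An energy estimate for each shift.* Fix $\lambda>0$ and let $h_s=f_s+\lambda$. Since $A$ fixes constants, $h_{s+1}=Ah_s$. Define
$$\Phi_s=\sum_i\pi(i)\frac{e_s(i)^2}{h_s(i)},\qquad \psi^\lambda_s=\frac{e_s}{h_s},\qquad \bar\psi^\lambda_s=\frac{Ae_s}{h_{s+1}},$$
$$I^\lambda_s=\sum_{i,j}W(i,j)\,h_s(i)\big(\psi^\lambda_s(i)-\bar\psi^\lambda_s(j)\big)^2 .$$
Expanding the square shows that
$$I^\lambda_s=\Phi_s-\sum_j\pi(j)\frac{(Ae_s)(j)^2}{h_{s+1}(j)} .$$
Consequently,
$$\Phi_{s+1}=\Phi_s-I^\lambda_s+2\xi\,(f'_s)^\top S_c\bar\psi^\lambda_s+\sum_j\pi(j)\frac{g_s(j)^2}{h_{s+1}(j)} .$$

Apply (3) with $z=\psi^\lambda_s$, and use $f_s\le h_s$. The third term on the right is at most
$$8\sqrt\ell\,N_s(f'_s)\sqrt{I^\lambda_s}\le\tfrac12I^\lambda_s+32\ell\,N_s(f'_s)^2 .$$
For the fourth term, $\pi(j_a)h_{s+1}(j_a)\ge w_c\big(f_s(i_a)+f_s(i_{a+1})\big)$. So each head of $c$ contributes at most $4N_s(f'_s)^2$. Summing over $s$, with $\Phi_0=0$ and $\Phi_t\ge0$, gives
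$$\sum_{s<t}I^\lambda_s\le72\,\ell B. \tag{5}$$

Since $h_s\ge\lambda$, we also have $\lambda\,\mathcal E(\psi^\lambda_s,\bar\psi^\lambda_s)\le I^\lambda_s$. By (2), any two tails $i,i'$ of $c$ satisfy
$$w_c\,\lambda\big(\psi^\lambda_s(i)-\psi^\lambda_s(i')\big)^2\le\rho I^\lambda_s. \tag{6}$$

*Comparing two shifts.* Fix $s$ and two tails $i,i'$, and write $\Delta_\lambda=\psi^\lambda_s(i)-\psi^\lambda_s(i')$. For every $\lambda>0$,
$$\big(f_s(i)+\lambda\big)\big(f_s(i')+\lambda\big)\Delta_\lambda=e_s(i)f_s(i')-e_s(i')f_s(i)+\lambda\big(e_s(i)-e_s(i')\big).$$
Let $F=f_s(i)+f_s(i')$, and choose a power of two $\lambda$ with $F\le\lambda<2F$. Subtract the identity at $\lambda$ from the identity at $2\lambda$. This yields
$$|e_s(i)-e_s(i')|\le\lambda\big(9|\Delta_{2\lambda}|+4|\Delta_\lambda|\big),$$
and therefore
$$\frac{\big(e_s(i)-e_s(i')\big)^2}{F}\le162\,(2\lambda)\Delta_{2\lambda}^2+64\,\lambda\Delta_\lambda^2 .$$

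By regularity, $\lambda$ and $2\lambda$ belong to the set $\Lambda$ of powers of two in $[2/R,8R]$. This set has $O(L)$ elements. By (6),
$$N_s(e_s)^2\le162\,\rho\sum_{\lambda\in\Lambda}I^\lambda_s .$$
Now (5) gives $\sum_{s<t}N_s(e_s)^2\le\eta^2B$, where
$$\eta^2=162\cdot72\,\rho\,\ell\,|\Lambda|=O(L^3n/m).$$
For large $C$ we have $\eta\le1/2$. Since $f'_s=f_s+e_s$, the triangle inequality gives $\sqrt B\le\sqrt{D_c}+\eta\sqrt B$. Hence $B\le4D_c$, and both claims follow. ∎

**Lemma 11 (One Iteration).** *Let $Z=\nu(Q')^t-\nu Q^t$. For every function $\varphi$,*
$$|Z\varphi|\le8\sqrt{\ell D_c\,q_\varphi(c)},\qquad |\mathbb E_\xi Z\varphi|\le8\eta\sqrt{\ell D_c\,q_\varphi(c)} .$$

*Proof.* Telescoping gives
$$Z\varphi=\sum_{s<t}\nu(Q')^s(Q'-Q)Q^{t-s-1}\varphi=\sum_{s<t}\xi\,(f'_s)^\top S_c\varphi_{s+1}.$$
Apply (3) with $z=\varphi_s$, then Cauchy–Schwarz over $s$, then Lemma 10. This proves the first bound.

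The vectors $f_s$ and $\varphi_s$ do not depend on $\xi$, and $\mathbb E\xi=0$. So in the expectation we may replace $f'_s$ by $e_s$. The same argument then proves the second bound. ∎

**Lemma 12 (Rounding Loss).** *Let $Q_0$ and $Q_1$ be the chains before and after the loop. Each of the following holds with probability at least $1-\delta'$:*

*(a) $\|\sigma^\circ Q_1^t-\sigma^\circ Q_0^t\|_1\le\epsilon/2$.*

*(b) $|\nu Q_1^t\varphi-\nu Q_0^t\varphi|\le\epsilon/2$, for a fixed regular $\nu$ and a fixed $\varphi$ with $\|\varphi\|_\infty\le1$.*

*Proof.* The total change is the sum of the increments $Z$. Split each increment into its conditional mean given the past, and a martingale difference. Below, $\mathbb E$ denotes this conditional mean, taken over $c$ and $\xi$. Different iterations have different values of $m$, all greater than $m_0$.

*Bias.* Let $\|\varphi\|_\infty\le1$. The kept cycles are edge-disjoint, so Lemma 7 and (4) give
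$$\sum_cq_\varphi(c)\le1,\qquad\sum_cD_c\le4\ell\ln R .$$
By Lemma 11 and Cauchy–Schwarz over $c$,
$$|\mathbb EZ\varphi|\le\frac{8\eta\sqrt\ell}{M}\sqrt{4\ell\ln R}=O\big(L^4\sqrt n\,m^{-3/2}\big).$$
This holds for every such $\varphi$, so it also bounds $\|\mathbb EZ\|_1$. Summed over the loop, the bias is $O(L^4\sqrt{n/m_0})$ in $l_1$.

*Fluctuation in (a).* For the start $\sigma^\circ$, Lemma 8 and (4) give $D_c=O(L^3/m)$. Let $\mathbf 1_j$ be the indicator function of vertex $j$, and put $\kappa_c=\sum_jq_{\mathbf 1_j}(c)$. By Lemma 7,
$$\sum_c\kappa_c\le\sum_j(\sigma^\circ Q^t)(j)=1 .$$
Applying Lemma 11 to each $\mathbf 1_j$ gives
$$\|Z\|_2^2=O(L^4/m)\,\kappa_c,\qquad\mathbb E\|Z\|_2^2=O(L^5/m^2).$$
Thus (F3) applies with $b=O(L^2/\sqrt{m_0})$ and $V=O(L^5/m_0)$. Since $\ln(2/\delta')\le L$, with probability at least $1-\delta'$ the martingale has $l_2$ norm
$$O\big(\sqrt{VL}+bL\big)=O\big(L^3/\sqrt{m_0}\big).$$
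Its $l_1$ norm is then $O(L^3\sqrt{n/m_0})$.

*Fluctuation in (b).* For any regular start, the second bound in (4) gives $D_c=O(L^2n/m)$. By Lemma 11,
$$(Z\varphi)^2=O(L^3n/m)\,q_\varphi(c),\qquad\mathbb E(Z\varphi)^2=O(L^4n/m^2).$$
By (F3), with probability at least $1-\delta'$ the scalar martingale has absolute value $O(L^{5/2}\sqrt{n/m_0})$.

In both cases the total error is $O(L^4\sqrt{n/m_0})=O(\epsilon/\sqrt C)$. This is at most $\epsilon/2$ for large $C$. ∎

We now finish the proof of Theorem 1. At the end of the loop, let $\hat P(i,j)=w(i,j)/((1-\alpha)\pi(i))$. This is a subchain of $P$. The chains $Q_0$ and $Q_1$ are $P$ and $\hat P$ with teleportation probability $\alpha$. For any start $\nu$ and any $t\le H$,
$$\|\nu^\circ Q_0^t-\nu P^t\|_1\le2\alpha(t+1)\le4\alpha H,$$
and the same bound holds for $Q_1$ and $\hat P$.

In each row of $\hat P$, the edges that are not live have total probability at most $n\cdot\frac1{2R^2}\cdot2R=\alpha$. Removing them and normalizing changes the row by at most $2\alpha$ in $l_1$. It therefore changes any $t$-step distribution by at most $2\alpha H$.

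These three losses total $10\alpha H=\epsilon/2$. Apply Lemma 12 with $\delta'=\delta/H$. A union bound over $t=1,\dots,H$ gives (a), and applying the lemma to $\nu^\circ$ gives (b).

The output has at most $m_0$ edges. There are at most $n^2$ iterations, and each takes $H\cdot\mathrm{poly}(n)$ operations. ∎

### B.2 Proof of Theorem 2

Let $E$ be the edge set. Run the loop with
$$\pi(i)=\frac{d_{\mathrm{out}}(i)}{|E|},\qquad W=w,\qquad H=\infty,\qquad R=\frac{16n^2}{\epsilon},$$
starting from $w=1/|E|$ on every edge. Use the start $\sigma^\circ=(1-\epsilon/16)\sigma+(\epsilon/16)\pi$, which is regular for every flow. The parameter $L$ is fixed below. Let $\tilde P$ be the final chain, $\tilde W$ its flow and $\tilde{\mathcal E}$ its energy.

Weights remain integer multiples of $1/|E|$, so every positive edge is live. An iteration removes edges whose values of $W\cdot\operatorname{res}$ sum to at most $\rho<1$. By (F2), it cannot disconnect a component of the lift. Thus $W$ and $\tilde W$ have the same components, and in both networks the resistances within a component are at most $2n^3$.

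It remains to reduce infinitely many times to polynomially many. Let $f_s$ be the densities of $\sigma^\circ$ under the original chain, and put $Y_s=\sum_i\pi(i)f_s(i)^2$. Then
$$0\le Y_s\le R,\qquad Y_s-Y_{s+1}=\mathcal E(f_s,f_{s+1}).$$
Set $\theta=(\epsilon/(16n^3))^2$. Declare time $0$ a checkpoint. After a checkpoint $a$, the next one is the first $s$ with $Y_s<Y_a-\theta$, if there is one. There are at most $J=R/\theta+1$ checkpoints, and they depend only on the original chain.

Take $\delta'=1/(2J)$ and $L=\ln(R/\delta')=O(\log(n/\epsilon))$. By Lemma 12, some outcome of the loop has error at most $\epsilon/2$ at every checkpoint. Fix this outcome.

Let $t$ be any time, and let $a$ be the last checkpoint not exceeding $t$. For $\|\varphi\|_\infty\le1$, put $\tilde\varphi_s=\tilde P^{t-s}\varphi$. Then
$$\sigma^\circ P^a\tilde P^{t-a}\varphi-\sigma^\circ P^t\varphi=\sum_{s=a}^{t-1}f_s^\top(\tilde W-W)\tilde\varphi_{s+1}.$$
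The matrix $\tilde W-W$ is supported within components and has zero row and column sums. Its entries have total absolute value at most $2$. On each component, subtract from $f_s$ and from $\tilde\varphi_{s+1}$ one of their own values. By (F1), the term with index $s$ has absolute value at most
$$4n^3\sqrt{\mathcal E(f_s,f_{s+1})\;\tilde{\mathcal E}(\tilde\varphi_s,\tilde\varphi_{s+1})}.$$
The first energies sum to $Y_a-Y_t\le\theta$. The second energies telescope to at most $\sum_i\pi(i)\varphi(i)^2\le1$. By Cauchy–Schwarz, the whole sum has absolute value at most $4n^3\sqrt\theta=\epsilon/4$.

Since $\tilde P$ does not increase $l_1$ distances, the error at time $t$ is at most $\epsilon/2+\epsilon/4$. Replacing $\sigma^\circ$ by $\sigma$ in both chains adds at most $\epsilon/4$. ∎

### B.3 Proof of Theorem 3

Let $K=\lceil\log_2(2n/(\epsilon p_0))\rceil$, and let $\beta$ range over the powers of two in $[p_0,1]$. Define
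$$G_\beta=(I-(1-\beta)P)^{-1},\qquad z_{\beta,b}=uG_\beta(PG_\beta)^b .$$
These vectors are nonnegative, with $\|z_{\beta,b}\|_1=\beta^{-b-1}$.

Consider the polytope of subchains that satisfy $z_{\beta,b}\tilde P=z_{\beta,b}P$ for all $\beta$ and all $0\le b<K$. It contains $P$. It is defined by nonnegativity and $O(nK\log(1/p_0))$ equations, so each of its vertices has at most that many edges. Let $\tilde P$ be a vertex.

Given $p\in[p_0,1]$, choose $\beta$ with $\beta/2<p\le\beta$. Since $I-(1-p)P=G_\beta^{-1}-(\beta-p)P$,
$$\pi_p=p\sum_{b\ge0}(\beta-p)^bz_{\beta,b}.$$
The terms with $b\ge K$ sum to a nonnegative vector $y$ with
$$\|y\|_1=(1-p/\beta)^K\le\frac{\epsilon p_0}{2n}.$$
The earlier terms are annihilated by $P-\tilde P$. Hence
$$\pi_p\big(I-(1-p)\tilde P\big)=pu+(1-p)\,y(P-\tilde P).$$
Every entry of the last term has absolute value at most $\|y\|_1\le(\epsilon/2)\,p/n$. Multiplying by the nonnegative matrix $(I-(1-p)\tilde P)^{-1}$ gives
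$$|\pi_p-\tilde\pi_p|\le(\epsilon/2)\,\tilde\pi_p$$
entrywise. In particular $\tilde\pi_p\le2\pi_p$, and the stated bound follows. ∎
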